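# Running Any Linear or Kernel Bandit Policy with Few Switches via Exact Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear and kernel bandit policies typically move to a new candidate at almost every step, although changing an experiment is often far more expensive than repeating it. Low-switching variants exist for a few specific algorithms. They preserve a worst-case regret bound rather than the algorithm's actual performance, and they do not cover policies such as the Bayes-optimal one.

We show that every policy can be run with few switches at almost no loss. In a $d$-dimensional linear bandit with Gaussian noise, our wrapper BULK switches $O(d\log T/\varepsilon^2)$ times in $T$ steps. On every instance, its regret is at most $1+\varepsilon$ times that of the policy, plus the cost of $2d$ initial evaluations. For kernels, the information gain replaces $d\log T$, with an explicit and tunable error. We also prove that any adaptive experiment with $T$ evaluations can be reproduced *exactly in distribution* using $(1+\varepsilon)T$ evaluations and $O(d/\varepsilon^2)$ switches, independently of $T$. This last bound is optimal, and the extra $\log T$ is necessary when regret must be preserved.

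## 1 Introduction

A stochastic bandit models the optimization of an unknown function $f$ by repeated experiments. At step $t$,

1. a policy $\pi$ proposes a candidate $x_t$, based on everything it has seen;
2. an experiment returns a noisy measurement $y_t$ of $f(x_t)$;
3. the policy pays the gap between $\max f$ and $f(x_t)$.

When $f$ is linear or lies in a reproducing kernel Hilbert space (RKHS), many policies are available. Some exploit a prior, some attain the best instance-dependent constant, and others respect constraints or aim at a final recommendation. Deploying them raises two difficulties.

**The cost of switching.** A new candidate may require a new compound, a recalibrated instrument or a software release. Repeated measurements of one candidate share this setup and can be taken in parallel. We would therefore like the evaluations to form a few long runs.

**The cost of redesign.** The usual remedy is to modify the policy and analyze it again. This needs an analysis that tolerates stale information. The Bayes-optimal policy for a correlated prior has no such analysis. Even when one exists, the modified policy inherits only an upper bound, which can be far above the regret of the original.

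**State of the art.** For unstructured arms, block allocation attains asymptotically optimal regret with few switches (Agrawal et al., 1988), and the minimax trade-off is well understood (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019). In the Bayesian problem, switching costs destroy the optimality of index policies (Banks and Sundaram, 1994). Constant-factor approximations of the reward are known for independent priors (Guha and Munagala, 2009).

For linear bandits, rarely switching OFUL makes $O(d\log T)$ switches (Abbasi-Yadkori et al., 2011). For kernels, Desautels et al. (2014) and Calandriello et al. (2020) use posterior variances to decide how long GP-UCB can go without feedback. Calandriello et al. (2022) repeat each candidate a number of times inversely proportional to its variance. Their variants of GP-UCB and expected improvement make $O(\gamma_T)$ switches, where $\gamma_T$ is the information gain. Elimination methods attain the worst-case rate in $O(\log\log T)$ batches, each containing many candidates (Li and Scarlett, 2022; Ma et al., 2026). All these results concern particular algorithms.

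Two approaches accept an arbitrary policy. The randomized kriging believer feeds it posterior samples (Sugiura et al., 2026). This does not limit switches, and its guarantee requires a condition on the policy. The queue method stores real observations of each arm and releases them on request (Joulani et al., 2013; Mandel et al., 2015; Howson et al., 2024). It is exact, but every candidate that the policy proposes must be evaluated. To our knowledge, it was open whether every policy can be matched with a number of switches governed by the dimension rather than by the number of candidates.

**Contributions.** We answer this question positively.

- Every policy can be run with $O(d\log T/\varepsilon^2)$ switches, or $O((\gamma_T+\log T)/\varepsilon^2)$ for kernels. The regret grows by a factor $1+\varepsilon$ on each instance, up to the additive terms in Theorem 2. This includes the Bayes-optimal policy for any prior.
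- Every adaptive experiment with $T$ evaluations can be simulated exactly with $(1+\varepsilon)T$ evaluations and $200d/\varepsilon^2$ switches. For *fixed* designs, a support of this order follows from spectral sparsification and rounding (Batson et al., 2012; Allen-Zhu et al., 2021). Thus adaptive designs need no larger support than fixed ones.
- Exact simulation needs $\Omega(d/\varepsilon^2)$ switches. Preserving the regret within a constant factor needs $\Omega(d\log(T/d))$, by any method.

We also extend the regret guarantee to arbitrary bounded feedback, at the price of a constant factor.

## 2 Preliminaries

**Setting.** The decision set $\mathcal A$ is a compact subset of the unit ball that spans $\mathbb R^d$. Evaluating $x$ returns $\theta^\top x$ plus independent $\mathcal N(0,1)$ noise, where $\theta\in\mathbb R^d$ is unknown. Any known noise level reduces to this case by rescaling.

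A *policy* $\pi$ is any measurable, possibly randomized, rule that maps the past to the next candidate. Its *transcript* $(x_1,y_1,x_2,y_2,\dots)$ has law $\mathbb P^\pi_\theta$. Define

$$
\Delta(x)=\max_{x'\in\mathcal A}\theta^\top(x'-x),\qquad L_T=\sum_{t=1}^T\Delta(x_t),\qquad R_T(\pi,\theta)=\mathbb E^\pi_\theta L_T,
$$

and let $\Delta_{\max}=\max_x\Delta(x)$.

A *switch* occurs when two consecutive evaluations use different candidates. A *run* consists of $m$ evaluations of one candidate, with $m$ fixed before their outcomes are seen. The number of runs bounds the number of switches, of feedback rounds and of distinct candidates.

An *exact simulator* of $\pi$ for horizon $T$ is a procedure that makes finitely many evaluations of its own and outputs a transcript of length $T$. For every $\theta$, this transcript must have the same law as the first $T$ steps of $\pi$.

**Kernels and information gain.** Let $k$ be a kernel with $k(x,x)\le1$ on a finite set of any size, such as a fine grid. We identify each candidate with its feature vector, so that $\|\theta\|$ is the RKHS norm of $f$. The dimension $d$ may then be enormous, and our kernel bounds do not depend on it. They use the maximal information gain (Srinivas et al., 2010)

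$$
\gamma_T(\lambda)=\max_{x_1,\dots,x_T\in\mathcal A}\tfrac12\log\det\Big(I+\lambda^{-1}\sum_{t=1}^Tx_tx_t^\top\Big).
$$

**Initial designs.** We use a standard exchange argument from optimal design (see Madan et al., 2019), recalled in Appendix A.

**Proposition 1.** *There are $z_1,\dots,z_{2d-1}\in\mathcal A$ such that $G=\sum_iz_iz_i^\top$ is invertible and $x^\top G^{-1}x\le1$ for all $x\in\mathcal A$.*

We will also repeatedly use $\det(P+cxx^\top)=(1+c\,x^\top P^{-1}x)\det P$.

## 3 Low-Switching Simulation of Any Policy

### 3.1 The algorithm

BULK never shows a real measurement to $\pi$. It stores measurements in a *reserve* $(P,h)$, where $P$ is a positive definite matrix and $h$ is a vector, and answers $\pi$ from the reserve. Write $\sigma^2(v)=v^\top P^{-1}v$. There are two operations.

- **Deposit$(v,m)$.** Perform a run of $m$ evaluations of the candidate with feature $v$, and let $Y$ be their sum. Set $P\leftarrow P+mvv^\top$ and $h\leftarrow h+Yv$.
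- **Withdraw$(v)$**, allowed if $\sigma^2(v)<1$. Draw a fresh $\zeta\sim\mathcal N(0,1)$ and return
$$
y=v^\top P^{-1}h+\sqrt{1-\sigma^2(v)}\;\zeta .
$$
Set $P\leftarrow P-vv^\top$ and $h\leftarrow h-yv$.

The condition $\sigma^2(v)<1$ keeps $P$ positive definite. A withdrawal uses no evaluation, and it can answer a candidate that has never been evaluated.

We consider two initializations.

- **Design.** Evaluate each $z_i$ of Proposition 1 once, obtaining $Y_i$. Set $P_{\rm in}=G$ and $h_{\rm in}=\sum_iY_iz_i$.
- **Ridge.** Make no evaluation. Set $P_{\rm in}=\lambda I$ and draw $h_{\rm in}\sim\mathcal N(0,\lambda I)$.

Finally, we pad the features and the parameter as $\bar x=(x,1)$ and $\bar\theta=(\theta,0)$. The extra coordinate will prevent the simulated policy from getting ahead of real time.

> **Algorithm 1: BULK**
>
> **Input:** policy $\pi$, accuracy $\varepsilon\in(0,1]$.
>
> Set $P=\operatorname{diag}(P_{\rm in},1)$ and $h=(h_{\rm in},g)$, with a fresh $g\sim\mathcal N(0,1)$.
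>
> For $t=1,2,\dots$:
> 1. Get $x_t$ from $\pi$ and compute $\ell_t=\sigma^2(\bar x_t)$.
> 2. If $\ell_t>\varepsilon/8$, set $M_t=2$ with probability $\varepsilon$, and $M_t=1$ otherwise.
> 3. If $\ell_t\le\varepsilon/8$, let $m_t=\lfloor\varepsilon/(4\ell_t)\rfloor$. Set $M_t=m_t$ with probability $(1+\varepsilon)/m_t$, and $M_t=0$ otherwise.
> 4. If $M_t>0$, call Deposit$(\bar x_t,M_t)$.
> 5. Give $y_t=\text{Withdraw}(\bar x_t)$ to $\pi$.

In line 3 we have $m_t\ge2$, so the probability is at most one. Line 5 is always allowed: at that point $\sigma^2(\bar x_t)=\ell_t/(1+M_t\ell_t)$, which is below one if $M_t\ge1$ or if $\ell_t\le\varepsilon/8$. In both branches,

$$
\mathbb E[M_t\mid\text{past},x_t]=1+\varepsilon. \tag{1}
$$

The real evaluations of BULK are the initial ones followed by its runs. We charge it for the first $T$ of them, and denote their expected regret by $R_T(\mathrm{BULK},\theta)$. The wrapper does not need to know $T$.

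**Implementation.** With rank-one updates, each step adds $O(d^2)$ operations to the cost of $\pi$. With ridge initialization, $h_{\rm in}$ enters only through its inner products with proposed candidates. These are values of a Gaussian process with covariance $\lambda k$, and can be drawn when needed. BULK can therefore be implemented from kernel evaluations, with overhead polynomial in $T$.

### 3.2 Switching analysis

**Theorem 1.** *Fix any $\pi$, $\theta$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T$, the number of runs in the first $T$ evaluations of BULK is at most*

$$
2d+\frac{25}{\varepsilon^2}\Big(d\log\big(1+\tfrac Td\big)+\log\tfrac T\delta\Big)
$$

*with design initialization, and at most*

$$
1+\frac{25}{\varepsilon^2}\Big(2\gamma_T(\lambda)+\log\tfrac T\delta\Big)
$$

*with ridge initialization.*

The theorem applies even to a policy that never proposes the same candidate twice. Integrating the tail gives the same bounds in expectation, with $\log(1/\delta)$ replaced by $1$.

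### 3.3 Regret analysis

**Theorem 2.** *Fix any $\pi$ and $T$.*

1. *With design initialization, for every $\theta\in\mathbb R^d$, the transcript seen by $\pi$ has law exactly $\mathbb P_\theta^\pi$, and*
$$
R_T(\mathrm{BULK},\theta)\le(1+\varepsilon)R_T(\pi,\theta)+2d\Delta_{\max}.
$$
2. *With ridge initialization, suppose $\|\theta\|\le F$ and $\lambda F^2\le1$. Then the law $\mathbb Q$ of that transcript satisfies $\chi^2(\mathbb Q\,\|\,\mathbb P^\pi_\theta)\le2\lambda F^2$, and*
$$
R_T(\mathrm{BULK},\theta)\le(1+\varepsilon)\Big(R_T(\pi,\theta)+F\sqrt{2\lambda\operatorname{Var}^\pi_\theta(L_T)}\Big).
$$

**Discussion.** The comparison is with the true regret of $\pi$ on the same instance. For example, wrapping asymptotically optimal information-directed sampling (Kirschner et al., 2021) retains its leading constant up to $1+\varepsilon$. The number of switches does not depend on the gaps.

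Part 1 can be integrated against any prior. Let $\mathrm{OPT}$ be the optimal Bayes regret when switching is free. Suppose now that each switch costs $c$, and put $D=cd\log T$ for $T\ge2$. With $\varepsilon=\min\{1,(D/\mathrm{OPT})^{1/3}\}$, the expected sum of regret and switching costs is at most

$$
\mathrm{OPT}+O\big(\mathrm{OPT}^{2/3}D^{1/3}+D+d\,\mathbb E\Delta_{\max}\big).
$$

No independence or Gaussianity of the prior is needed.

For kernels, there are two useful choices of $\lambda$.

- With $\lambda=\varepsilon^2/(2F^2)$, the extra term inside the parentheses is $\varepsilon$ times the standard deviation of $L_T$. Take $F$ and $\varepsilon$ constant. Then any policy whose regret has root mean square $\widetilde O(\sqrt{T\gamma_T})$, such as that of Li and Scarlett (2022), keeps this rate with $O(\gamma_T+\log T)$ switches.
- For $F\ge1$ and $\lambda=1/(8F^4T^2)$, the regret is at most $(1+\varepsilon)R_T(\pi,\theta)+1$ for every policy, because $0\le L_T\le2FT$. For the Gaussian kernel on a bounded domain of fixed dimension, the number of switches is still polylogarithmic. For kernels with polynomial eigenvalue decay this choice is expensive, and the first is preferable.

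**Proof sketch.** The first ingredient is that a withdrawal is distributed as a real evaluation. Call the *visible history* the list of operations performed and values withdrawn, together with the random choices used to select the operations. It excludes $h$, the real measurements and the variables $\zeta$.

**Lemma 1.** *Suppose the initial $P$ is deterministic and $h\sim\mathcal N(P\theta,P)$. Suppose each operation is selected using only the visible history and fresh randomness. Then, at all times, $h\sim\mathcal N(P\theta,P)$ conditionally on the visible history. Moreover, Withdraw$(v)$ returns a value whose conditional law is $\mathcal N(\theta^\top v,1)$.*

A fixed Gaussian design can simulate any fixed design with a smaller information matrix (Hansen and Torgersen, 1974). Splitting a Gaussian observation into independent parts is known as data fission (Leiner et al., 2023). Lemma 1 performs such splits one rank at a time, so the simulated design can be chosen adaptively.

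The second ingredient is that buying slightly more than we spend makes $\det P$ grow with the number of runs. Let $P_t$ be the matrix after step $t$, and let $S_t=\sum_{s\le t}\mathbb 1\{M_s>0\}$.

**Lemma 2.** *With either initialization, $Z_t=(1+\varepsilon^2/24)^{S_t}\det P_0/\det P_t$ is a nonnegative supermartingale.*

Lines 2 and 3 are a one-sided, integer-valued form of online barrier sampling (Cohen et al., 2016). Run lengths inversely proportional to a variance appear in Calandriello et al. (2022). Here the variance is computed from information that has been collected but *not yet released* to the policy.

Since $\det P_t$ is limited by the information gain, Lemma 2 gives Theorem 1. Lemma 1 and identity (1) give Theorem 2.

## 4 Extensions

**Fixed-budget experiments.** In best-arm identification, testing or estimation, the cost is often just the number of evaluations. In this case the logarithm can be removed, and the bounds hold deterministically.

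**Theorem 3.** *For every $\mathcal A$, $\pi$, $T$ and $\varepsilon\in(0,1]$, there is an exact simulator of $\pi$ for horizon $T$ that always makes at most $(1+\varepsilon)T$ evaluations, in at most $200d/\varepsilon^2$ runs.*

Every recommendation, test or confidence set computed from the transcript therefore keeps its exact distribution, for every $\theta$.

If $T\le200d/\varepsilon^2$, the simulator just executes $\pi$. Otherwise it uses Algorithm 2, whose features are not padded.

> **Algorithm 2: BULK with a fixed budget**
>
> Let $n=\lfloor\varepsilon T/(6d)\rfloor$ and $m=\lfloor\varepsilon n/8\rfloor$.
>
> Evaluate each $z_i$ exactly $n$ times, with sum $Y_i$. Set $P=nG$ and $h=\sum_iY_iz_i$.
>
> For $t=1,\dots,T$:
> 1. Get $x_t$ from $\pi$.
> 2. While $x_t^\top\big(P^{-1}-(P+nG)^{-1}\big)x_t>1/n$, call Deposit$(x_t,m)$.
> 3. Give $y_t=\text{Withdraw}(x_t)$ to $\pi$.

**Bounded feedback.** Suppose that evaluations of $x$ are independent draws from an unknown distribution on $[0,1]$ with mean $\theta^\top x$. The distribution may depend on $x$ arbitrarily. We can produce Gaussian measurements without changing the candidate. The method is rejection sampling with the Poisson construction of exponential coins (Beskos and Roberts, 2005; Dughmi et al., 2017).

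**Lemma 3.** *Given i.i.d. samples in $[0,1]$ with unknown mean $p$, one can generate an exact $\mathcal N(p,1)$ variable using fewer than $7$ samples in expectation.*

**Theorem 4.** *Let $\pi$ be any policy for the Gaussian model. Under bounded feedback, there is a learner whose number of switches obeys Theorem 1 and whose regret is at most $8$ times the corresponding bound of Theorem 2.*

Here $R_T(\pi,\theta)$ and $\operatorname{Var}^\pi_\theta$ still refer to the Gaussian model.

## 5 Lower Bounds

Theorem 3 is optimal in both $d$ and $\varepsilon$.

**Theorem 5.** *Let $\varepsilon\le1/9$, let $n\ge\varepsilon^{-2}$ be a power of two, let $d=2n$, and let $T$ be a multiple of $n^2$. There are $\mathcal A\subset\mathbb R^d$ and a policy $\pi$ with the following property. Every exact simulator of $\pi$ for horizon $T$ that makes at most $(1+\varepsilon)T$ evaluations uses at least $d/(2592\varepsilon^2)$ distinct candidates, almost surely under $\theta=0$.*

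The logarithm in Theorem 1 is also necessary, even for learners that do not simulate anything.

**Theorem 6.** *Let $d\ge8$, $T\ge d$ and $\mathcal A=\{e_1,\dots,e_d\}$. There is a policy $\pi$ with the following property. Suppose that, for some integer $K\ge1$, a learner has regret at most $K(R_T(\pi,\theta)+d\Delta_{\max})$ whenever $\|\theta\|\le1$. Then its expected number of switches under $\theta=0$ is at least*

$$
\frac d8\left\lfloor\frac{\log(T/d)}{\log(128C)}\right\rfloor,\qquad C=268K.
$$

Matching a policy on every instance is thus strictly harder than matching the minimax rate, for which $O(d\log\log T)$ switches suffice on this decision set, up to logarithmic factors in the regret (Simchi-Levi and Xu, 2019).

These results establish $d/\varepsilon^2$ and $d\log(T/d)$ separately. We do not prove that their product is necessary. Nor do we exclude a better dependence on $\varepsilon$ for methods that preserve regret without exact simulation.

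## A Controlling the Reserve

### A.1 Initial design (proof of Proposition 1)

Choose $z_1,\dots,z_{2d-1}$ to maximize $\det G$. The maximum exists by compactness and is positive because $\mathcal A$ spans $\mathbb R^d$.

Fix $x\in\mathcal A$ and let $G'=G+xx^\top$. The $2d$ numbers $v^\top G'^{-1}v$, for $v=z_1,\dots,z_{2d-1},x$, sum to $d$. One of them is therefore at most $1/2$. Removing that vector leaves $2d-1$ vectors whose determinant is at least

$$
\tfrac12\det G'=\tfrac12(1+x^\top G^{-1}x)\det G.
$$

Maximality gives $x^\top G^{-1}x\le1$. ∎

### A.2 Exactness (proof of Lemma 1)

We use induction over operations. Condition on the visible history, including the choice of the next operation. This fixes $P$. The choice uses only the earlier visible history and fresh randomness, so we still have $h\sim\mathcal N(P\theta,P)$.

For a deposit, $Y\sim\mathcal N(m\theta^\top v,m)$ is conditionally independent of $h$. Hence $h+Yv\sim\mathcal N(P'\theta,P')$ with $P'=P+mvv^\top$. Nothing further becomes visible.

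For a withdrawal, $(h,y)$ is jointly Gaussian, with

$$
\mathbb Ey=v^\top\theta,\qquad\operatorname{Var}y=\sigma^2(v)+1-\sigma^2(v)=1,\qquad\operatorname{Cov}(h,y)=PP^{-1}v=v.
$$

For $h'=h-yv$ and $P'=P-vv^\top$, it follows that

$$
\mathbb Eh'=P'\theta,\qquad\operatorname{Cov}(h')=P',\qquad\operatorname{Cov}(h',y)=0.
$$

Thus $h'$ is independent of $y$. It still has law $\mathcal N(P'\theta,P')$ after $y$ is added to the visible history. ∎

### A.3 Determinant growth (proof of Lemma 2)

Condition on everything that happened before $M_t$ is drawn, and drop the index $t$. The net change in $P$ is $(M-1)\bar x\bar x^\top$. With $U=(M-1)\ell$, we must show that

$$
\mathbb E\,\frac{(1+\varepsilon^2/24)^{\mathbb 1\{M>0\}}}{1+U}\le1. \tag{2}
$$

**Case $\ell>\varepsilon/8$.** Here $\ell/(1+\ell)\ge\varepsilon/9$, so

$$
\mathbb E\frac1{1+U}=1-\frac{\varepsilon\ell}{1+\ell}\le1-\frac{\varepsilon^2}9.
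$$

Multiplying by $1+\varepsilon^2/24$ gives (2).

**Case $\ell\le\varepsilon/8$.** Let $p=(1+\varepsilon)/m$. Since $\lfloor z\rfloor\ge2z/3$ for $z\ge2$, we have $\varepsilon/(6\ell)\le m\le\varepsilon/(4\ell)$. In particular, $p\le12\ell/\varepsilon$. By (1), $\mathbb EU=\varepsilon\ell$. Also,

$$
\mathbb E\frac{U^2}{1+U}\le p(m-1)^2\ell^2+\frac{\ell^2}{1-\ell}\le2(m-1)\ell^2+2\ell^2\le\frac{\varepsilon\ell}2.
$$

The identity $1/(1+U)=1-U+U^2/(1+U)$ gives $\mathbb E[1/(1+U)]\le1-\varepsilon\ell/2$. When $M>0$ we have $U\ge0$. The left side of (2) is therefore at most

$$
1-\frac{\varepsilon\ell}2+\frac{\varepsilon^2}{24}\,p\le1.\qquad∎
$$

## B Proofs from Section 3

Let $N_t=\sum_{s\le t}M_s$. The last diagonal entry of $P_t$ is the integer $1+N_t-t$. It is positive because $P_t\succ0$. Hence

$$
N_t\ge t\quad\text{for all }t. \tag{3}
$$

### B.1 Switching analysis (proof of Theorem 1)

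By Lemma 2 and Ville's inequality, with probability at least $1-\delta$ we have $Z_t\le1/\delta$ for all $t$. Since $\log(1+\varepsilon^2/24)\ge\varepsilon^2/25$, on this event

$$
S_t\le\frac{25}{\varepsilon^2}\Big(\log\frac{\det P_t}{\det P_0}+\log\frac1\delta\Big)\quad\text{for all }t. \tag{4}
$$

Fix $T$, and let $t\ge0$ be the last index with $N_t<T$. It exists by (3). Apart from the initialization, the first $T$ evaluations belong to at most $S_t+1$ runs.

The upper-left block of $P_t$ is at most $P_{\rm in}+\sum_{s\le t}M_sx_sx_s^\top$ in the positive semidefinite order. The last diagonal entry is at most $T$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks, so

$$
\log\frac{\det P_t}{\det P_0}\le\log\det\Big(I+P_{\rm in}^{-1}\sum_{s\le t}M_sx_sx_s^\top\Big)+\log T.
$$

The sum contains fewer than $T$ terms, counted with multiplicity. For $P_{\rm in}=\lambda I$, the first term on the right is at most $2\gamma_T(\lambda)$. For $P_{\rm in}=G$, Proposition 1 bounds the trace of $G^{-1}\sum_sM_sx_sx_s^\top$ by $T$. The AM–GM inequality then bounds the first term by $d\log(1+T/d)$.

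Substitute these bounds into (4), and add the $2d-1$ initial runs in the design case. ∎

### B.2 Regret analysis (proof of Theorem 2)

By (3), the first $T$ real evaluations all belong to the initialization or to the runs of steps $1,\dots,T$. Gaps are nonnegative. By (1), the expected regret from the runs is therefore at most

$$
\mathbb E\sum_{t=1}^TM_t\Delta(x_t)=(1+\varepsilon)\,\mathbb E\sum_{t=1}^T\Delta(x_t). \tag{5}
$$

**Design initialization.** Initially $h\sim\mathcal N(P_0\bar\theta,P_0)$. The choices of $x_t$ and $M_t$ depend only on the visible history and fresh randomness. Lemma 1, applied to the padded features, shows that $y_t$ has law $\mathcal N(\theta^\top x_t,1)$ given $x_t$ and everything $\pi$ has seen.

The transcript thus has law $\mathbb P^\pi_\theta$, and (5) equals $(1+\varepsilon)R_T(\pi,\theta)$. The initialization costs at most $2d\Delta_{\max}$.

**Ridge initialization.** Consider an ideal execution that differs only in drawing $h_{\rm in}\sim\mathcal N(\lambda\theta,\lambda I)$. Lemma 1 applies to it, so its transcript has law $\mathbb P^\pi_\theta$.

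For fixed $\theta$, the real and ideal transcripts are obtained from $h_{\rm in}$ through the same Markov kernel. By data processing,

$$
\chi^2(\mathbb Q\,\|\,\mathbb P^\pi_\theta)\le\chi^2\big(\mathcal N(0,\lambda I)\,\|\,\mathcal N(\lambda\theta,\lambda I)\big)=e^{\lambda\|\theta\|^2}-1\le2\lambda F^2.
$$

By Cauchy–Schwarz,

$$
\mathbb E_{\mathbb Q}L_T-\mathbb E^\pi_\theta L_T
=\mathbb E^\pi_\theta\Big[\Big(\frac{d\mathbb Q}{d\mathbb P^\pi_\theta}-1\Big)\big(L_T-\mathbb E^\pi_\theta L_T\big)\Big]
\le F\sqrt{2\lambda\operatorname{Var}^\pi_\theta(L_T)}.
$$

Combining this with (5) completes the proof. ∎

## C Proofs from Section 4

### C.1 Fixed budget (proof of Theorem 3)

Assume $T>200d/\varepsilon^2$. Then

$$
\varepsilon n\ge32,\qquad n\ge\frac{\varepsilon T}{7d},\qquad m\ge\frac{\varepsilon n}{10}\ge\frac{\varepsilon^2T}{70d}.
$$

We use the potential

$$
\Psi=\log\det(P+nG)-\log\det P.
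$$

It is nonnegative and starts at $d\log2$. For the current candidate $x$, put

$$
\ell=x^\top P^{-1}x,\qquad\ell'=x^\top(P+nG)^{-1}x,\qquad s=\ell-\ell'.
$$

By Proposition 1, $\ell'\le1/n$.

A deposit occurs only when $s>1/n$. It decreases $\Psi$ by

$$
\log\frac{1+m\ell}{1+m\ell'}=\log\Big(1+\frac{ms}{1+m\ell'}\Big)\ge\log\Big(1+\frac m{n+m}\Big)\ge\frac m{n+2m}.
$$

In particular, each while loop terminates.

A withdrawal occurs only when $s\le1/n$. Then $\ell\le2/n<1$, so the withdrawal is allowed. It increases $\Psi$ by

$$
\log\frac{1-\ell'}{1-\ell}\le\frac s{1-\ell}\le\frac1{n-2}.
$$

Let $S$ be the number of deposits in the main loop. Since $\Psi\ge0$ at the end,

$$
Sm\le(n+2m)\Big(d\log2+\frac T{n-2}\Big).
$$

We have $n+2m\le(1+\varepsilon/4)n$, so $(n+2m)\log2\le n$. Since $n\ge32/\varepsilon$, we also have $(n+2m)/(n-2)\le1+\varepsilon/2$. The total number of evaluations is thus at most

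$$
2dn+Sm\le3dn+(1+\varepsilon/2)T\le(1+\varepsilon)T.
$$

The number of runs is at most $2d+2T/m\le2d+140d/\varepsilon^2\le200d/\varepsilon^2$.

Finally, the initial reserve satisfies $h\sim\mathcal N(nG\theta,nG)$, and all operations are selected from the visible history. Lemma 1 gives exactness. ∎

### C.2 Bounded feedback (proofs of Lemma 3 and Theorem 4)

Let $\varphi$ be the standard normal density, $w_+=\max\{w,0\}$, and $Z=\int\varphi(w)e^{w_+}dw$. Repeat the following trial until it outputs a value.

1. Draw $w$ from the density $\varphi(w)e^{w_+}/Z$. Set $\Lambda=|w|+1/2$ and draw $J\sim\mathrm{Poisson}(\Lambda)$.
2. Take $J$ fresh pairs of samples $(a,a')$. Mark each pair independently with probability $(w_+-aw+aa'/2)/\Lambda$.
3. If no pair is marked, output $w$.

The marking probability lies in $[0,1]$, because $0\le w_+-aw\le|w|$. Given $w$, the number of marked pairs is Poisson with mean $w_+-pw+p^2/2$. A trial therefore outputs $w$ with subdensity

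$$
Z^{-1}\varphi(w)e^{w_+}e^{-w_++pw-p^2/2}=Z^{-1}\varphi(w-p).
$$

So the output has law $\mathcal N(p,1)$, and the expected number of trials is $Z$. By Wald's identity, the expected number of samples is

$$
\int\varphi(w)e^{w_+}(2|w|+1)\,dw=\tfrac12+2\varphi(0)+\sqrt e\,\big(3\Phi(1)+2\varphi(1)\big)<7,
$$

where $\Phi$ is the standard normal distribution function. This proves Lemma 3.

For Theorem 4, replace each Gaussian evaluation requested by BULK with this procedure, using fresh evaluations of the same candidate. Add one discarded evaluation, so that every request consumes at least one real evaluation.

BULK now faces exactly the Gaussian model, and no switch has been added. The first $T$ real evaluations belong to its first $T$ requests. Given the past, a request at $x$ has expected regret at most $8\Delta(x)$. Both claims follow. ∎

## D Proofs from Section 5

### D.1 Exact simulation (proof of Theorem 5)

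Let $H$ be an $n\times n$ Hadamard matrix. The candidates are

$$
x_{ij}=(e_i+H_{ij}e_{n+j})/\sqrt2,\qquad i,j\in\{1,\dots,n\}.
$$

The policy evaluates each candidate $T/n^2$ times, in a fixed order. Since $\|H\|=\sqrt n\le\varepsilon n$, its design matrix satisfies

$$
V=\sum_{t=1}^Tx_tx_t^\top=\frac T{2n^2}\begin{pmatrix}nI&H\\H^\top&nI\end{pmatrix}\succeq(1-\varepsilon)\frac Td\,I. \tag{6}
$$

**The real design must dominate $V$.** Let $W=\sum xx^\top$ and $h=\sum yx$, where the sums range over the simulator's real evaluations. Let $b=\sum_ty_tx_t$ be computed from its output. The likelihood ratio of the whole execution under $\theta$, relative to $0$, is $\exp(\theta^\top h-\theta^\top W\theta/2)$.

Suppose that $W\succeq V$ fails with positive probability under $\theta=0$. By countability, there are a rational vector $u$ and an integer $B\ge1$ such that, with $v=u^\top Vu$, the event

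$$
E=\{u^\top Wu\le v-1/B,\ \ |u^\top h|\le B,\ \ |u^\top b|\le B\}
$$

has $\mathbb P_0(E)>0$. For $\alpha>0$, changing measure gives

$$
\mathbb P_{\alpha u}(E)\ge\mathbb P_0(E)\exp\Big(-\alpha B-\frac{\alpha^2v}2+\frac{\alpha^2}{2B}\Big).
$$

By exactness, $u^\top b\sim\mathcal N(\alpha v,v)$ under $\alpha u$. Therefore

$$
\mathbb P_{\alpha u}(E)\le\mathbb P_{\alpha u}(|u^\top b|\le B)\le\exp(\alpha B-\alpha^2v/2).
$$

These bounds contradict each other as $\alpha\to\infty$. Hence $W\succeq V$ almost surely.

**Domination requires many candidates.** This step is an Alon–Boppana argument, related to those of Srivastava and Trevisan (2018) and Nikolov et al. (2019).

Let $w_{ij}$ count the real evaluations of $x_{ij}$, and let $N=\sum w_{ij}\le(1+\varepsilon)T$. View $w$ as a weighted bipartite graph on the $d$ coordinates. The matrix $2W$ has the weighted degrees on its diagonal and the entries $H_{ij}w_{ij}$ between the two sides. All its other entries are zero.

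Put $\rho=2(1-\varepsilon)T/d$ and $a=4\varepsilon T/d$. Then $a/\rho\le9\varepsilon/4\le1/4$. By (6), $2W\succeq\rho I$. Write the degree of vertex $q$ as $\rho+r_q$. We have

$$
r_q\ge0,\qquad\sum_qr_q=2N-d\rho\le da.
$$

Call $q$ *good* if $r_q\le4a$. At most $d/4$ vertices are not good. The total weight of edges with two good endpoints is therefore at least

$$
N-\frac{d\rho}4-\sum_qr_q=\frac{d\rho}4-\frac12\sum_qr_q\ge\frac{d\rho}8. \tag{7}
$$

Fix a good left vertex $i$, and let $\omega_i$ be the Euclidean norm of its weights to good right vertices. If $\omega_i>0$, set

$$
u=e_i-\sum_{j:\,n+j\text{ good}}H_{ij}\frac{w_{ij}}{\omega_i}\,e_{n+j}.
$$

Then $0\le u^\top(2W-\rho I)u\le4a+4a-2\omega_i$, so $\omega_i\le4a$. The squared weights of edges with two good endpoints thus sum to at most $16na^2=8da^2$.

By (7) and Cauchy–Schwarz, the number of nonzero weights is at least

$$
\frac{(d\rho/8)^2}{8da^2}\ge\frac d{512}\Big(\frac4{9\varepsilon}\Big)^2=\frac d{2592\,\varepsilon^2}.\qquad∎
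$$

### D.2 Regret preservation (proof of Theorem 6)

We use the instances $\theta=\mu e_i$, with $\mu\in(0,1]$.

**The policy.** The policy performs sweeps $j=0,1,\dots$, with $a_j=2^{-j}$. In sweep $j$ it visits the arms in order. It stays on an arm until the sum of $y-a_j/2$ over the current visit falls below $-2/a_j$. Let $X_s$ denote this sum after $s$ evaluations.

On an arm with mean zero, Markov's inequality applied to $e^{a_jX_s/2}$ gives

$$
\mathbb P(\text{the visit is longer than }s)\le e\cdot e^{-sa_j^2/8}.
$$

The expected length of the visit is therefore at most $e(1+8/a_j^2)\le25\cdot4^j$.

On an arm with mean $\mu\ge a_j$, the process $e^{-a_jX_s}$ is a supermartingale. The visit ever ends with probability at most $e^{-2}<1/7$.

Let $j_0$ be the first index with $a_{j_0}\le\mu$, so that $4^{j_0}\le4/\mu^2$. The expected number of suboptimal evaluations is at most

$$
25d\Big(\sum_{j<j_0}4^j+\sum_{s\ge0}4^{j_0+s}7^{-s}\Big)\le\frac{267d}{\mu^2}.
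$$

Hence $R_T(\pi,\mu e_i)\le267d/\mu$. Since $d\Delta_{\max}=d\mu\le d/\mu$, the learner in the theorem has regret at most $Cd/\mu$ on every such instance.

**One time scale.** Fix $t$ with $20Cd\le t\le T$, and set

$$
\mu^2=\frac{20Cd}t,\qquad\kappa=\frac t{32Cd}.
$$

Let $n_i(t)$ count the learner's evaluations of arm $i$ up to time $t$. Under $\mu e_i$, we have $\mathbb E[t-n_i(t)]\le Cd/\mu^2=t/20$. By Markov's inequality, $n_i(t)>t/2\ge\kappa$ with probability at least $0.9$.

Draw the observations of each arm in advance. The event $\{n_i(t)>\kappa\}$ depends on the observations of arm $i$ only through the first $\lfloor\kappa\rfloor$ of them. By Pinsker's inequality, its probabilities under $\mu e_i$ and under $0$ differ by at most $\mu\sqrt\kappa/2<0.4$. So $\mathbb P_0(n_i(t)>\kappa)\ge1/2$ for every $i$.

At time $t/(128C)$, at most $d/4$ arms have been evaluated more than $\kappa$ times. Under $\theta=0$, the interval $(t/(128C),t]$ therefore contains at least $d/4$ distinct arms in expectation. It thus contains at least $d/4-1\ge d/8$ switches in expectation.

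**Summing over scales.** Apply this to $t=d(128C)^j$ for $1\le j\le\lfloor\log(T/d)/\log(128C)\rfloor$. The intervals are disjoint, which gives the bound. ∎
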